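\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Vt}{\widetilde{V}}
\renewcommand{\phi}{\varphi}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Horizon for Untruncated Polynomial Least Squares Monte Carlo in an AR(1)-GARCH(1,1) Cost-of-Capital Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engsner (2021) proved consistency of Least Squares Monte Carlo (LSM) for recursive cost-of-capital valuation when the basis functions span a dense set. He tested the method on an AR(1)-GARCH(1,1) cash flow with a polynomial basis and horizon $T=6$. We show that this horizon cannot be increased: in the test model, as first the sample size and then the degree grows, LSM converges in $L^2$ to the true value at all dates if and only if $T\le6$. At $T=6$, with $M$ samples and the best degree, the error at date $4$ lies between two negative powers of $\log M$. For $T\ge6$, the large-degree limit at date $0$ is wrong for an open dense set of bounded continuous perturbations of the cash flow, where a payment may depend on the states at both ends of its period. Truncating the fitted polynomials gives a rate $M^{-c}$ at every fixed horizon. The rates in $M$ hold with probability tending to one and, as in Engsner's theory, assume exact evaluation of the one-step mapping.
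\end{abstract}

{\bf keywords:} least-squares regression, multi-period valuation, GARCH, weighted polynomial approximation, lower bounds

\section{Introduction}

The time-consistent value of a liability cash flow $(L_t)_{t=1}^T$ solves a backward recursion
\begin{align}
V_t=\phi_t(L_{t+1}+V_{t+1}),\qquad V_T=0,\label{eq:rec}
\end{align}
where $\phi_t$ is a conditional monetary utility function, such as the cost-of-capital mapping of \cite{ELL}. If the cash flow is driven by a Markov chain $(S_t)$, the Least Squares Monte Carlo (LSM) algorithm (\cite{LS}, \cite{TVR}) replaces each $V_t$ by a regression on finitely many functions of $S_t$.

Engsner \cite{Engsner} extended the consistency theory of \cite{CLP} to \eqref{eq:rec}. His results assume that the basis spans a dense subspace of $L^2$ at each date. They let the sample size $M$ tend to infinity before the basis grows, and they give no rate. On practical grounds, he does not use the truncation on which the rates of \cite{Egloff} and \cite{Zanger} for optimal stopping rest. One may ask whether density holds in the models of interest, and whether a good rate is available without truncation.

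We answer both questions for the first test model of \cite{Engsner}, an AR(1)-GARCH(1,1) cash flow with polynomials in the cash flow and the volatility as basis. These polynomials are dense at date $t$ if and only if $t\le4$. Since $V_{T-1}$ is affine, consistency survives up to $T=6$, the horizon used in \cite{Engsner}. For the parameters used there, it fails for every $T\ge7$. At $T=6$, no choice of degree gives more than a logarithmic rate in $M$. With truncation, the same basis gives a polynomial rate at every fixed horizon.

The closest lower bounds for LSM that we know of are those of Glasserman and Yu \cite{GY} and Gerhold \cite{Gerhold}. They limit the growth of the degree with $M$ in Brownian, lognormal and L\'evy models, for the worst target function and for an estimator that uses the exact Gram matrix. Our lower bound in $M$ concerns one fixed value function and ordinary least squares, and it holds for all degrees at once.

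That polynomials can fail to be dense is classical (\cite{Berg96}, \cite[Chapter VI]{Koosis}), and its effect on polynomial chaos expansions is studied in \cite{EMSU}. The threshold $4$ is suggested by Berg's theorem \cite{Berg88} that, for standard normal $\epsilon$, the law of $|\epsilon|^r$ is determined by its moments exactly when $r\le4$. Density for $t\le4$ follows from a standard Fourier argument (see \cite{deJeu}). Quantitative results on the dense side include \cite{BK} and \cite{KW}. The main new step here is a growth estimate for polynomials under the two-dimensional GARCH law, which is not a product and has its heaviest tails only near the boundary of its support.

Section \ref{sec:setup} fixes the model and the algorithm, and Section \ref{sec:results} states the results. Section \ref{sec:concl} records what remains open. All proofs are in Section \ref{sec:proofs}.

\section{Mathematical setup}\label{sec:setup}

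Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be independent standard normal variables. Fix $a_0,a_1\in\R$ and $a_2,a_3,a_4>0$, and put $b:=\sqrt{a_4}$. The model of \cite[Section 4.1.1]{Engsner} is
\begin{align*}
L_{t+1}=a_0+a_1L_t+\sigma_{t+1}\epsilon_{t+1},\qquad
\sigma_{t+1}^2=a_2+a_3\sigma_t^2+a_4L_t^2,
\end{align*}
with $L_0=0$ and $\sigma_1=1$. The state $S_t:=(L_t,\sigma_{t+1})$ satisfies $S_{t+1}=f(S_t,\epsilon_{t+1})$, where for $s=(x,y)$
\begin{align*}
f(s,e):=(x',y'),\qquad x':=a_0+a_1x+ye,\qquad y':=(a_2+a_3y^2+a_4x'^2)^{1/2}.
\end{align*}
We write $c,C$ for positive constants that may depend on the parameters and on $T$, and may change between occurrences. All states lie in the cone
\begin{align*}
\calS:=\{(x,y):y\ge y_0+b_0|x|\},\qquad y_0:=\min(1,\sqrt{a_2/2}),\quad b_0:=b/\sqrt2.
\end{align*}
On $\calS$ we have $1+|s|\le Cy$ and $y'\le Cy(1+|e|)$. Hence $|S_t|\le C\prod_{j\le t}(1+|\epsilon_j|)$, and the arithmetic-geometric mean inequality gives
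\begin{align}
\E\exp(c|S_t|^{2/t})<\infty,\qquad t\ge1.\label{eq:tail}
\end{align}

\begin{definition}
Fix $\alpha\in(0,1)$ and $\eta>0$, and put $\gamma:=1/(1+\eta)$. Let $Q_\alpha(Y):=\inf\{r:\P(Y\le r)\ge\alpha\}$. The cost-of-capital mapping with Value-at-Risk is
\begin{align}
\phi(Y)&:=Q_\alpha(Y)-\gamma\E(Q_\alpha(Y)-Y)^+\nonumber\\
&\phantom{:}=(1-\gamma)Q_\alpha(Y)+\gamma\E\min(Y,Q_\alpha(Y)).\label{eq:phi}
\end{align}
The mapping $\phi_t$ applies $\phi$ to the conditional law given $\epsilon_1,\dots,\epsilon_t$.
\end{definition}

The mapping $\phi$ is monotone and commutes with the addition of constants, so it is $1$-Lipschitz in the supremum norm. We regard the solution $V_t$ of \eqref{eq:rec} as a function on $\calS$. As noted in \cite{Engsner},
\begin{align}
V_{T-1}(x,y)=a_0+a_1x+\kappa y,\qquad\kappa:=\phi(\epsilon).\label{eq:affine}
\end{align}
Some results use the condition
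\begin{align}
a_1>0,\qquad0<b|\kappa|\le1+a_1.\tag{A}\label{eq:A}
\end{align}
The test model has $a_0=a_1=1$ and $a_2=a_3=a_4=0.1$. The Solvency II values $\alpha=0.995$ and $\eta=0.06$, which match \cite[Table 3]{Engsner}, give $\kappa\approx0.144$. So \eqref{eq:A} holds there.

\subsection{The approximation framework}

Let $\mu_t$ be the law of $S_t$. For a function of the state at date $t$, $\Vert\cdot\Vert_p$ is the norm of $L^p(\mu_t)$, with any simulated data held fixed. Let $\calP_n$, $n\ge1$, be the polynomials in $(x,y)$ of total degree at most $n$, and let $N(n):=\binom{n+2}{2}$. The experiments in \cite{Engsner} use $n=2$.

Let $P_{n,t}$ be the orthogonal projection of $L^2(\mu_t)$ onto $\calP_n$. Let $P_{\infty,t}$ be the projection onto the closure of all polynomials. The design points $S_t^{(i)}\sim\mu_t$, $1\le i\le M$, are independent over $i$ and $t$, and $\Vert\cdot\Vert_M$ is the empirical $L^2$ norm. For $M\ge N(n)$, let $P^{(M)}_{n,t}$ be the ordinary least-squares fit from $\calP_n$. A polynomial in $S_t$ is real analytic in the innovations, so it vanishes with probability zero or one. The fit is therefore almost surely unique in $L^2(\mu_t)$.

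The LSM estimator and its idealized version are
\begin{align}
\Vh^{(M)}_{n,t}:=P^{(M)}_{n,t}\phi_t(L_{t+1}+\Vh^{(M)}_{n,t+1}),\qquad
\Vh_{n,t}:=P_{n,t}\phi_t(L_{t+1}+\Vh_{n,t+1}),\label{eq:lsm}
\end{align}
both equal to $0$ at $t=T$. We allow $n=\infty$ in the second recursion. By \cite[Theorem 3]{Engsner}, $\Vert\Vh^{(M)}_{n,t}-\Vh_{n,t}\Vert_2\to0$ in probability as $M\to\infty$, provided that the conditional quantile function of $L_{t+1}+q(S_{t+1})$ is continuous at $\alpha$ for all $t$ and all $q\in\calP_n$. This holds here by Lemma \ref{lem:phi}(b) below.

\section{Consistency results and lower bounds}\label{sec:results}

\subsection{Density of the polynomials}

This subsection does not involve $\phi$. We use the coordinates
\begin{align*}
u:=y+bx,\qquad v:=y-bx,
\end{align*}
for both real and complex states. The following estimate underlies all our negative results.

\begin{lemma}\label{lem:key}
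{\rm(a)} Let $t=4$. For every $R>0$ there is a constant $C_R$ such that, for all $n\ge1$ and $q\in\calP_n$,
\begin{align*}
\sup_{w\in\CC^2,\,|w|\le R}|q(w)|\le(n+1)^{C_R}\Vert q\Vert_1.
\end{align*}
{\rm(b)} Let $t\ge5$. Every polynomial $q$, of any degree, satisfies on $\CC^2$
\begin{align*}
|q|\le\Vert q\Vert_1\exp\big(C(1+|uv|^{1/4}+|u|^{2/5}+|v|^{2/5})\big).
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:dense}
The polynomials are dense in $L^2(\mu_t)$ if and only if $t\le4$. For $t\ge5$, every element of their closure agrees $\mu_t$-a.e.\ with an entire function. If such an element is bounded $\mu_t$-a.e.\ in absolute value by a polynomial, then it is a polynomial.
\end{theorem}

\begin{remark}
Date $5$ is a borderline case. On a cone $\{b|x|\le(1-\delta)y\}$ with $\delta>0$, we have $|S_5|\le C_\delta|S_4|$. The proof for $t\le4$ therefore shows that polynomials are dense for the restriction of $\mu_5$ to any such cone. The failure of density comes from the directions close to the two edges $y=\pm bx$, and the proof of Lemma \ref{lem:key} uses each edge to control the other.
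\end{remark}

\subsection{Results for the cost-of-capital value}

\begin{theorem}\label{thm:horizon}
If $T\le6$, then $\Vert\Vh_{n,t}-V_t\Vert_2\to0$ as $n\to\infty$, for every $t$. If $T\ge7$ and \eqref{eq:A} holds, then there is $c>0$ such that
\begin{align*}
\Vert q-V_{T-2}\Vert_2\ge c\quad\text{for every polynomial }q.
\end{align*}
\end{theorem}

The lower bound does not depend on how $q$ is fitted. In particular, it covers Algorithm 1 of \cite{Engsner} with any degree and any inner and outer sample sizes. At the last consistent horizon, the convergence is slow.

\begin{theorem}\label{thm:rate}
Let $T=6$ and assume \eqref{eq:A}. There are $c,C>0$ such that:
\begin{enumerate}
\item[\rm(i)] $(n+1)^{-C}\le\Vert\Vh_{n,4}-V_4\Vert_2\le Cn^{-c}$ for all $n\ge1$.
\item[\rm(ii)] With probability tending to one as $M\to\infty$,
\begin{align*}
(\log M)^{-C}\le\min_{n\ge1:\,N(n)\le M}\Vert\Vh^{(M)}_{n,4}-V_4\Vert_2\le(\log M)^{-c}.
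\end{align*}
\end{enumerate}
\end{theorem}

The responses in this regression are free of noise, and $V_4$ is real analytic. The minimum in (ii) is taken after the data are drawn, so selecting the degree by out-of-sample validation cannot improve the rate.

One might hope that errors at intermediate dates cancel at date $0$. They do cancel in the idealized recursion if $\phi$ is the expectation, since projections preserve means. For \eqref{eq:phi}, cancellation is exceptional. Let $\calC$ be the Banach space of $T$-tuples $h=(h_1,\dots,h_T)$ of bounded continuous functions on $\calS\times\R$, with the supremum norm. Define $V_t(h)$ and $\Vh_{n,t}(h)$ by \eqref{eq:rec} and \eqref{eq:lsm}, with the same chain and basis, and with the payments
\begin{align*}
L_t+h_t(S_{t-1},\epsilon_t).
\end{align*}
These payments are continuous functions of $(S_{t-1},S_t)$. The class is somewhat larger than in \cite{Engsner}, where payments depend on $S_t$ alone, because it includes benefits paid in arrears.

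\begin{theorem}\label{thm:zero}
For every $h\in\calC$, $\Vh_{n,0}(h)\to\Vh_{\infty,0}(h)$ as $n\to\infty$. The set
\begin{align*}
\{h\in\calC:\Vh_{\infty,0}(h)\ne V_0(h)\}
\end{align*}
is empty if $T\le5$, and is open and dense in $\calC$ if $T\ge6$.
\end{theorem}

\subsection{The effect of truncation}

Let $\beta:=(\log M)^{T+1}$ and $\calT g:=\max(-\beta,\min(g,\beta))$. With $n:=\lfloor M^{1/4}\rfloor$, define
\begin{align*}
\Vt_t:=\calT P^{(M)}_{n,t}\phi_t(L_{t+1}+\Vt_{t+1}),\qquad\Vt_T:=0.
\end{align*}

\begin{theorem}\label{thm:trunc}
For every $T$ there is $c>0$ such that $\max_t\Vert\Vt_t-V_t\Vert_2\le M^{-c}$ with probability tending to one as $M\to\infty$.
\end{theorem}

The proof uses standard tools for truncated regression \cite{GKKW}. It measures the approximation error on the design points only. By Theorem \ref{thm:horizon}, a bound in terms of the $L^2$ distance from $V_t$ to $\calP_n$ would not suffice.

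\section{Conclusion}\label{sec:concl}

In the AR(1)-GARCH(1,1) test model of \cite{Engsner}, consistency of untruncated polynomial LSM cannot be extended beyond $T=6$. At $T=6$ it cannot be strengthened to a polynomial rate in the sample size. Truncation removes both obstructions.

We have not evaluated the constants, so the results do not conflict with the small errors reported in \cite{Engsner} for $n=2$. The exponents $c$ and $C$ in Theorem \ref{thm:rate} are not matched. Also, Theorem \ref{thm:zero} does not decide whether the limit at date $0$ is wrong for the particular cash flow $h=0$ when $T\ge7$. For that cash flow we have proved failure at date $T-2$.

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:density}
For $t\ge2$, the law of $S_t$ has a density $p_t$ in the coordinates $(u,v)$. For $u,v>0$ with $uv$ sufficiently large,
\begin{align*}
p_t(u,v)\ge\exp\big(-C[(uv)^{1/(t-1)}+u/v+v/u]\big).
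\end{align*}
\end{lemma}

\begin{proof}
Given $S_j=(x,y)$, the variable $L_{j+1}$ is normal with standard deviation $y$ and mean at most $Cy$ in absolute value. Its density at $\ell$ is thus at least $cy^{-1}\exp(-\ell^2/y^2)$. On $\{L_{j+1}>0\}$, $\sigma_{j+2}$ is an increasing function of $L_{j+1}$ with derivative at most $b$, and $\sigma_{j+2}\ge bL_{j+1}$. So the conditional density of $\sigma_{j+2}$ at $r>(a_2+a_3y^2)^{1/2}$ is at least $cy^{-1}\exp(-Cr^2/y^2)$.

It follows by induction that $\sigma_t$ has density at least $\exp(-Cr^{2/(t-1)})$ for large $r$. For $t=2$, take $y=1$. For $t\ge3$, integrate over $y=\sigma_{t-1}\in[\rho,2\rho]$ with $\rho=r^{(t-2)/(t-1)}$, and note that $\rho^{2/(t-2)}=r^2/\rho^2=r^{2/(t-1)}$.

Hence $(\sigma_t,L_t)$ has a density, which is at least $\exp(-Cr^{2/(t-1)}-\ell^2/r^2)$ at $(r,\ell)$ for large $r$. Finally, $uv=a_2+a_3r^2$ and $u-v=2b\ell$. The Jacobian $|\partial(r,\ell)/\partial(u,v)|=(u+v)/(4a_3br)$ is bounded below, and $\ell^2/r^2\le C(u/v+v/u)$.
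\end{proof}

In particular, for $t\ge2$ there is a closed square $K\subset\calS$, with sides parallel to the $x$ and $y$ axes, on which the density of $\mu_t$ is bounded below. Expanding in products of Legendre polynomials on $K$ gives the crude bound
\begin{align}
|q(w)|\le(C(1+|w|))^n\Vert q\Vert_1,\qquad q\in\calP_n,\ w\in\CC^2.\label{eq:crude}
\end{align}

\begin{lemma}\label{lem:slit}
There is an absolute constant $C$ such that, for every polynomial $g$ in one variable, every $\rho>0$ and every complex $w$ with $|w|\le\rho$,
\begin{align*}
\log^+|g(w)|\le C\sqrt\rho\int_\rho^\infty\log^+|g(r)|\,r^{-3/2}\dd r.
\end{align*}
\end{lemma}

\begin{proof}
For $a\in[2\rho,3\rho]$, write $w=a+\omega^2$ with $\omega=i\sqrt{a-w}$. Then $\Im\omega\ge\sqrt\rho$ and $|\omega|\le2\sqrt\rho$. The Poisson kernel of the upper half-plane at $\omega$ is therefore at most $C\sqrt\rho/(a+\xi^2)$ at $\xi\in\R$. The Poisson inequality for the polynomial $\xi\mapsto g(a+\xi^2)$ gives
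\begin{align*}
\log^+|g(w)|\le C\sqrt\rho\int_a^\infty\frac{\log^+|g(r)|}{r\sqrt{r-a}}\dd r.
\end{align*}
Now average over $a\in[2\rho,3\rho]$. The average of $(r-a)^{-1/2}1_{\{a<r\}}$ is at most $Cr^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Regard $q$ as a polynomial in $(u,v)$ with $\Vert q\Vert_1=1$. Put $\tau:=\min(t,5)$ and $\theta:=1-2/\tau$. For $u,v\ge0$ define
\begin{gather*}
H(u,v):=\max(\log^+|q(u,v)|,\log^+|q(v,u)|),\\
G(u):=\max_{0\le v\le u^\theta}H(u,v),\qquad
\Sigma:=\int_{u_1}^\infty G(u)u^{-3/2}\dd u.
\end{gather*}
Here $u_1\ge1$ is a large number, and constants do not depend on it until it is fixed below. Since $q$ is a polynomial, $\Sigma<\infty$.

Let $u\ge u_1$. If $u^\theta\le v\le u^{1/\theta}$, then $u/v$ and $v/u$ are at most $(uv)^{1/(\tau-1)}$. Lemma \ref{lem:density} and the inequality $\log^+|q|\le|q|p_t+\log^+(1/p_t)$ then give
\begin{align}
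H(u,v)\le C(uv)^{1/(\tau-1)}+J(u,v),\label{eq:good}
\end{align}
where $J(u,v):=(|q|p_t)(u,v)+(|q|p_t)(v,u)$ has integral $2$. If instead $v>u^{1/\theta}$, then $H(u,v)\le G(v)$ by the symmetry of $H$.

Apply Lemma \ref{lem:slit} with $\rho=u^\theta$ to $q(u,\cdot)$ and $q(\cdot,u)$, and put $J_1(u):=\int J(u,v)\dd v$. Since $1/(\tau-1)<1/2$ and $(1+\theta)/(\tau-1)=2/\tau$, we obtain
\begin{align}
G(u)\le Cu^{\theta/2}\int_{u^\theta}^\infty H(u,v)v^{-3/2}\dd v
\le C\big(u^{2/\tau}+J_1(u)+u^{\theta/2}\Sigma\big).\label{eq:G}
\end{align}
Integrating against $u^{-3/2}$ over $[u_1,X]$ yields
\begin{align*}
\Sigma\le C\int_{u_1}^Xu^{2/\tau-3/2}\dd u+C+Cu_1^{-1/\tau}\Sigma+\int_X^\infty G(u)u^{-3/2}\dd u.
\end{align*}
Fix $u_1$ so large that $Cu_1^{-1/\tau}\le1/2$. If $\tau=5$, take $X=\infty$. Then $\Sigma\le C$, and \eqref{eq:G} gives $G(u)\le C(u^{2/5}+J_1(u))$. If $\tau=4$, take $X=u_1(n+1)^4$. By \eqref{eq:crude}, $G(u)\le Cn\log(2u)$, so the last integral is bounded and $\Sigma\le C\log(n+1)$.

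By \eqref{eq:good} and the definition of $G$, on all of $[u_1,\infty)^2$ we have
\begin{align*}
H(u,v)\le C(uv)^{1/(\tau-1)}+J(u,v)+G(u)+G(v).
\end{align*}
For complex $u,v$, put $r_1:=\max(|u|,u_1)$ and $r_2:=\max(|v|,u_1)$. Applying Lemma \ref{lem:slit} in each variable in turn gives
\begin{align*}
\log^+|q(u,v)|\le C\Big((r_1r_2)^{1/(\tau-1)}+\sum_{j=1}^2\sqrt{r_j}\int_{r_j}^\infty G(r)r^{-3/2}\dd r\Big).
\end{align*}
For $\tau=4$, both integrals are at most $\Sigma$, which proves (a). For $\tau=5$, the $j$th summand is at most $Cr_j^{2/5}$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
The map
\begin{align*}
\Pi(\xi,\zeta):=\big((\xi^2-\zeta^2)/(2b_0),\ y_0+(\xi^2+\zeta^2)/2\big)
\end{align*}
sends $\R^2$ onto $\calS$. Write $S_t=\Pi(Z)$, where the coordinates of $Z$ have independent fair signs. For $t\le4$, $|Z|$ has an exponential moment by \eqref{eq:tail}. Let $g\in L^2(\mu_t)$ be orthogonal to all polynomials. Then $g(S_t)$ is orthogonal to every monomial in $Z$: those with an odd exponent by symmetry, and the others because they are polynomials in $S_t$. The function $\lambda\mapsto\E[g(S_t)\exp(i\lambda\cdot Z)]$ is holomorphic in a tube around $\R^2$, and all its derivatives at $0$ vanish. Hence it is zero, and $g=0$.

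Let $t\ge5$. By Lemma \ref{lem:key}(b), an $L^2$-convergent sequence of polynomials converges locally uniformly on $\CC^2$. Its limit $F$ is entire and obeys the bound of that lemma. Suppose that $|F(s)|\le C(1+|s|)^k$ for $\mu_t$-a.e.\ $s$, with $k$ an integer. By Lemma \ref{lem:density} and continuity, this holds for all large real $u,v$. For fixed large $v$, the function $F(\cdot,v)$ has order at most $2/5<1/2$ and is $O(u^k)$ on the positive axis. By the Phragm\'en--Lindel\"of theorem it is a polynomial of degree at most $k$. So $\partial_u^{k+1}F$ vanishes identically. The same holds for $\partial_v^{k+1}F$, and $F$ is a polynomial. In particular, the closure does not contain $\sin x$.
\end{proof}

Parts (a) and (c) of the next lemma are versions of \cite[Theorem 2 and Corollary 2]{Engsner}. Put $\delta_0:=\min(\alpha,1-\alpha)/2$.

\begin{lemma}\label{lem:phi}
{\rm(a)} For integrable $Y,Y'$ and $0<\delta\le\delta_0$, we have $|\phi(Y)|\le C\E|Y|$ and
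\begin{align*}
|\phi(Y')-\phi(Y)|&\le|Q_\alpha(Y')-Q_\alpha(Y)|+\E|Y'-Y|\\
&\le Q_{\alpha+\delta}(Y)-Q_{\alpha-\delta}(Y)+2\delta^{-1}\E|Y'-Y|.
\end{align*}
{\rm(b)} If $g$ is continuous, so is the quantile function of $g(\epsilon)$. If $g$ is $\ell$-Lipschitz, this quantile function is $C\ell$-Lipschitz on $[\alpha-\delta_0,\alpha+\delta_0]$.

\noindent{\rm(c)} Let $Y=g(S_t,\epsilon_{t+1})\in L^2$ with $g$ continuous. If $Y_k\to Y$ in $L^2$, then $\phi_t(Y_k)\to\phi_t(Y)$ in $L^2$.
\end{lemma}

\begin{proof}
Let $m:=\E|Y'-Y|$. Markov's inequality gives $|Q_{\alpha'}(Y)|\le\E|Y|/\delta_0$ for $|\alpha'-\alpha|\le\delta_0$, and also
\begin{align*}
Q_{\alpha-\delta}(Y)-m/\delta\le Q_\alpha(Y')\le Q_{\alpha+\delta}(Y)+m/\delta.
\end{align*}
Together with \eqref{eq:phi}, this proves (a).

In (b), the law of $g(\epsilon)$ has connected support, which gives continuity. Let $\alpha'<\alpha''$ be levels in the stated interval, with quantiles $r'<r''$. Choose $D$ with $\P(|\epsilon|>D)<\delta_0$. Then $[-D,D]$ contains a point where $g\le r'$ and a point where $g\ge r''$. It therefore contains an interval of length at least $(r''-r')/\ell$ on which $r'<g<r''$. Thus $c(r''-r')/\ell\le\alpha''-\alpha'$.

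For (c), apply (a) conditionally and take $L^2$ norms. Let $k\to\infty$ and then $\delta\to0$, using (b) and dominated convergence.
\end{proof}

By (a) and (b), $s\mapsto\phi(g(s,\epsilon))$ is continuous whenever $g$ is continuous and $g(s,\epsilon)$ has an integrable majorant locally in $s$. In particular, each $V_t(h)$ is continuous with at most linear growth.

\begin{lemma}\label{lem:limit}
Let $h^k\to h$ in $\calC$ and $n_k\to\infty$, where $n_k=\infty$ is allowed. Then $\Vh_{n_k,t}(h^k)\to\Vh_{\infty,t}(h)$ in $L^2(\mu_t)$ for every $t$.
\end{lemma}

\begin{proof}
We first show that each $\Vh_{\infty,t}(h)$ has a continuous version. By Theorem \ref{thm:dense}, $P_{\infty,t}$ is the identity for $t\le4$. If $T\le5$, then $\Vh_{\infty,t}(h)=V_t(h)$ and the claim holds. Let $T\ge6$. For $t\ge5$, the function is entire. At the point $f(s,e)$ we have $uv=a_2+a_3y^2$, so Lemma \ref{lem:key}(b) gives
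\begin{align*}
|\Vh_{\infty,5}(h)(f(s,e))|\le\exp\big(Cy^{1/2}+C(y(1+|e|))^{2/5}\big).
\end{align*}
By Young's inequality, $C(y(1+|e|))^{2/(j+1)}\le e^2/4+C'y^{2/j}$ for $j\ge1$. Using this for $j=4,3,2,1$ in turn, we find that $\Vh_{\infty,j}(h)$ is continuous and bounded in absolute value by $\exp(Cy^{2/j})$.

The lemma now follows by backward induction. Lemma \ref{lem:phi}(c) gives convergence of the functions to be projected, and the contractions $P_{n_k,t}$ converge strongly to $P_{\infty,t}$.
\end{proof}

We next study $V:=V_{T-2}$ under \eqref{eq:A}, for $T\ge6$. Put $z:=Q_\alpha(\epsilon)$. Let $\nu$ be the mixture of the point mass at $z$, with weight $1-\gamma$, and the law of $\min(\epsilon,z)$, with weight $\gamma$. By \eqref{eq:phi}, $\phi(g(\epsilon))=\int g\dd\nu$ for continuous increasing $g$. By \eqref{eq:affine} and \eqref{eq:A}, $x'+V_{T-1}(x',y')$ is increasing in $e$. Hence
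\begin{gather}
V(x,y)=\text{(affine function)}+\kappa by\int\sqrt{d^2+(\omega-e)^2}\,\nu(\mathrm{d}e),\label{eq:V}\\
\omega:=-(a_0+a_1x)/y,\qquad d^2:=(a_3+a_2/y^2)/a_4.\nonumber
\end{gather}

\begin{lemma}\label{lem:analytic}
The function $V$ extends holomorphically to a neighbourhood of $\calS$. The function $V\circ\Pi$ is holomorphic and $O(1+|\xi|^2+|\zeta|^2)$ in a tube of fixed width around $\R^2$. For $r\ge1$ and $n\ge1$, some $q\in\calP_n$ satisfies
\begin{align*}
|q(s)-V(s)|\le Cr^2\exp(-cn/\sqrt r)\qquad\text{for }s\in\calS,\ |s|\le r.
\end{align*}
\end{lemma}

\begin{proof}
If $s=(x,y)\in\calS$ is moved by a complex vector of length less than $\delta y$, then $\omega$ and $d^2$ change by $O(\delta)$. For a small fixed $\delta$, the real part of $d^2+(\omega-e)^2$ therefore stays positive for all real $e$. So \eqref{eq:V} is holomorphic, with linear growth, on the union of these balls. The map $\Pi$ sends a sufficiently thin tube into that union.

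Expand $V\circ\Pi$ in products of Chebyshev polynomials on $[-\sqrt{2r},\sqrt{2r}]^2$. The tube contains the product of the Bernstein ellipses with parameter $1+c/\sqrt r$. Thus the coefficient of index $(j,k)$ is at most $Cr\exp(-c(j+k)/\sqrt r)$ in absolute value. Only even $j$ and $k$ occur, so the terms with $j+k\le2n$ sum to $q\circ\Pi$ for some $q\in\calP_n$. Summing the remaining terms gives the bound.
\end{proof}

From now on we take the square $K$ for date $T-2$ so small that $V$ is holomorphic and bounded on the concentric polydisc whose radius is four times the half-side of $K$.

\begin{lemma}\label{lem:sing}
There are $R,C>0$ with the following property. If $B\ge2$ and a polynomial $q$ satisfies $|q|\le B$ on $\{w\in\CC^2:|w|\le R\}$, then
\begin{align*}
\sup_K|q-V|\ge B^{-C}\qquad\text{and}\qquad\Vert q-V\Vert_2\ge B^{-C}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta:=\sup_K|q-V|$. For the first bound we may assume $\Delta\le1$. Fix a height $y$ that meets $K$, and use $\omega$ as the variable in place of $x$. Subtract the affine term in \eqref{eq:V} and divide by $\kappa by$. Then $q$ becomes a polynomial $\bar q(\omega)$, and $V$ becomes
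\begin{align*}
F(\omega):=\int\Psi(\omega-e)\,\nu(\mathrm{d}e),\qquad\Psi(\omega):=\sqrt{d^2+\omega^2},
\end{align*}
which is holomorphic for $|\Im\omega|<d$. Let $F_k$ be its $k$th Taylor coefficient at $z$.

The function $\Psi''(\omega)=d^2(d^2+\omega^2)^{-3/2}$ is a smooth positive mixture of centred Gaussians. So it equals $\int\cos(\lambda\omega)\,m(\mathrm{d}\lambda)$ for a positive measure $m$ with unbounded support and finite moments. Therefore
\begin{align*}
\frac{F^{(2j+2)}(z)}{\Psi^{(2j+2)}(0)}=\frac{\int\lambda^{2j}\chi(\lambda)\,m(\mathrm{d}\lambda)}{\int\lambda^{2j}\,m(\mathrm{d}\lambda)},\qquad
\chi(\lambda):=\int\cos(\lambda(z-e))\,\nu(\mathrm{d}e).
\end{align*}
By the Riemann--Lebesgue lemma, $\chi(\lambda)\to\nu(\{z\})>0$ as $|\lambda|\to\infty$. The normalized measures $\lambda^{2j}m(\mathrm{d}\lambda)$ escape to infinity as $j\to\infty$, so the ratio has the same limit. The binomial series for $\Psi$ now shows that $|F_k|\ge(2d)^{-k}$ for all large even $k$.

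On a fixed real interval we have $|\bar q-F|\le C\Delta$. Take a bounded open rectangle in $\{|\Im\omega|<d/2\}$ that contains this interval and the disc $|\omega-z|\le d/4$. If $R$ is large, then $|\bar q|\le CB$ on the rectangle and on the disc $|\omega-z|\le4d$. By the two-constants theorem, $|\bar q-F|\le CB\Delta^\vartheta$ on the smaller disc, for a fixed $\vartheta>0$. Cauchy's estimates for $\bar q$ and $\bar q-F$ give, for large even $k$,
\begin{align*}
(2d)^{-k}\le|F_k|\le CB(4d)^{-k}+CB\Delta^\vartheta(4/d)^k.
\end{align*}
Take the smallest such $k$ with $2^k\ge2CB$. Then $\Delta^\vartheta\ge cB^{-4}$, which gives the first bound.

After enlarging $R$, the gradient of $q-V$ on $K$ is at most $CB$. So $|q-V|\ge\Delta/2$ on a subset of $K$ of area at least $c\min(1,\Delta/B)^2$. The density is bounded below on $K$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
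For $T\le6$, Theorem \ref{thm:dense} and \eqref{eq:affine} give $\Vh_{\infty,t}=V_t$ for every $t$, and Lemma \ref{lem:limit} applies. Let $T\ge7$ and $\Vert q-V\Vert_2\le1$. Then $\Vert q\Vert_1\le1+\Vert V\Vert_2$. By Lemma \ref{lem:key}(b), Lemma \ref{lem:sing} applies with a number $B$ that does not depend on $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Both recursions in \eqref{eq:lsm} reproduce the affine function $V_5$. Hence $\Vh_{n,4}=P_{n,4}V$ and, almost surely, $\Vh^{(M)}_{n,4}=P^{(M)}_{n,4}V$.

\emph{Part (i).} If $q\in\calP_n$ and $\Vert q-V\Vert_2\le1$, then Lemma \ref{lem:key}(a) lets us apply Lemma \ref{lem:sing} with $B=(n+1)^C$. This proves the lower bound for every $q\in\calP_n$.

For the upper bound, let $n\ge5$, and let $g$ be orthogonal to $\calP_n$ with $\Vert g\Vert_2=1$. Write $S_4=\Pi(Z)$ as before, and set
\begin{align*}
\Gamma(\lambda):=\E\big[g(S_4)(1+|Z|^2)^3\exp(i\lambda\cdot Z)\big].
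\end{align*}
By \eqref{eq:tail}, $\Gamma$ is holomorphic and bounded by $C$ in a tube $|\Im\lambda|<c_0$. It vanishes at $0$ to order at least $2n-5\ge n$. The Schwarz lemma on a strip, applied in each real direction, gives $|\Gamma(\lambda)|\le C\tanh^n(\pi|\lambda|/(4c_0))$ on $\R^2$. For $|\lambda|\le(c_0/\pi)\log n$, this is at most $C\exp(-\sqrt n)$.

By Lemma \ref{lem:analytic}, $W:=(V\circ\Pi)/(1+\xi^2+\zeta^2)^3$ is holomorphic in a tube and is $O((1+|\xi|+|\zeta|)^{-4})$ there. Shifting the contour shows that its Fourier transform is $O(\exp(-c|\lambda|))$. Fourier inversion then gives
\begin{align*}
|\E[g(S_4)V(S_4)]|\le C\int_{\R^2}\exp(-c|\lambda|)\,|\Gamma(\lambda)|\dd\lambda\le Cn^{-c}.
\end{align*}
The supremum of the left side over $g$ is $\Vert V-P_{n,4}V\Vert_2$.

\emph{Upper bound in (ii).} We use the usual Gram matrix argument (see \cite{CDL}). Take $n=\lfloor\sqrt{\log M}\rfloor$, and let $\widehat G$ be the empirical Gram matrix of an orthonormal basis of $\calP_n$. By \eqref{eq:tail}, $\E|S_4|^k\le(Ck)^{2k}$. With \eqref{eq:crude}, this bounds the expected squared Frobenius norm of $\widehat G-I$ by $(Cn)^{Cn}/M$, which tends to $0$. So, with probability tending to one,
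\begin{align*}
\Vert P^{(M)}_{n,4}V-P_{n,4}V\Vert_2\le2\Vert P^{(M)}_{n,4}(V-P_{n,4}V)\Vert_M\le2\Vert V-P_{n,4}V\Vert_M.
\end{align*}
Part (i) and Markov's inequality give the claim, with a smaller $c$.

\emph{Lower bound in (ii).} We show that a fit of high degree is so accurate on the data that it must be large elsewhere. A related conflict between accuracy and stability is the subject of \cite{PTK}.

With probability tending to one, all design points satisfy $|S_4^{(i)}|\le\log^4M$, and each point of $K$ is within distance $M^{-1/3}$ of a design point in $K$. This follows from \eqref{eq:tail}, the density bound on $K$ and union bounds. We work on this event, with $M$ large. Degrees $n\le\log^5M$ are covered by the proof of (i).

Let $n>\log^5M$ with $N(n)\le M$, and put $q:=P^{(M)}_{n,4}V$ and $k:=\lceil\log^2M\rceil$. Since $q$ minimizes the empirical error, Lemma \ref{lem:analytic} with $r=\log^4M$ gives
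\begin{align*}
\max_i|(q-V)(S_4^{(i)})|\le C\sqrt M\,(\log M)^8\exp(-c\log^3M)\le2^{-k}.
\end{align*}
Suppose that $\Vert q-V\Vert_2\le1$. By Lemma \ref{lem:key}(a), $|q|\le M^C$ on the ball in Lemma \ref{lem:sing} and on the polydisc around $K$. Let $g_k$ be the Taylor polynomial of degree $k$ of $q-V$ at the centre of $K$. Then $|q-V-g_k|\le M^C2^{-k}$ on $K$. The Markov brothers' inequality gives $|\nabla g_k|\le Ck^2\sup_K|g_k|$ on $K$. Since $k^2M^{-1/3}\to0$, $\sup_K|g_k|$ is at most twice the maximum of $|g_k|$ over the design points in $K$. Hence $\sup_K|q-V|\le M^C2^{-k}$. This decays faster than any power of $M$, contradicting Lemma \ref{lem:sing}. So the error exceeds $1$ for all these degrees.
\end{proof}

\begin{lemma}\label{lem:null}
For every $s^*\in\calS$ and $\vartheta>0$, there are a neighbourhood $U$ of $s^*$ and a bounded continuous function $\psi$ on $\calS$ such that $\psi\ge1_U-\vartheta$ and $\int\psi q\dd\mu_5=0$ for all polynomials $q$.
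\end{lemma}

\begin{proof}
By Lemma \ref{lem:key}(b), $|q(s)|\le\Omega(s)\Vert q\Vert_1$ on $\calS$, where $\Omega(s):=\exp(C\sqrt y)$. Put $\Vert g\Vert_*:=\int|g|\Omega\dd\mu_5$, so that
\begin{align*}
\Big|\int gq\dd\mu_5\Big|\le\Vert g\Vert_*\Vert q\Vert_1.
\end{align*}
Since $\mu_5$ has no atoms, there are a neighbourhood $U$ and a continuous $g_0$ with $1_U\le g_0\le1$ and $\Vert g_0\Vert_*\le\vartheta/2$.

Suppose that $\Vert g_j\Vert_*\le2^{-j-1}\vartheta$. By the Hahn--Banach theorem in $L^1(\mu_5)$, some measurable $g_j'$ with $|g_j'|\le2^{-j-1}\vartheta$ has the same integrals against polynomials as $g_j$. By the theorems of Lusin and Tietze, there is a continuous $k_j$ with the same bound such that $g_{j+1}:=g_j'-k_j$ satisfies $\Vert g_{j+1}\Vert_*\le2^{-j-2}\vartheta$. The sum $k:=\sum_{j\ge0}k_j$ is continuous, satisfies $|k|\le\vartheta$, and has the same integrals against polynomials as $g_0$. Take $\psi:=g_0-k$.
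\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Lemma \ref{lem:limit} gives the convergence, and also the continuity of $h\mapsto\Vh_{\infty,0}(h)$. Since $h\mapsto V_0(h)$ is Lipschitz, the set is open. For $T\le5$ it is empty by Theorem \ref{thm:dense}.

Let $T\ge6$, $h\in\calC$ and $\delta>0$. We construct two cash flows near $h$ with equal LSM values and different true values. For $1\le t\le5$, put
\begin{align*}
Y_t(s,e):=x'+h_t(s,e)+V_t(h)(f(s,e)).
\end{align*}
We may modify these five functions separately. Indeed, let $\bar Y_t$ be continuous with $|\bar Y_t-Y_t|\le2\delta$. Define $\bar V_5:=V_5(h)$ and
\begin{align*}
\bar V_{t-1}(s):=\phi(\bar Y_t(s,\epsilon)),\qquad\bar h_t:=\bar Y_t-x'-\bar V_t\circ f,\qquad1\le t\le5,
\end{align*}
and put $\bar h_t:=h_t$ for $t\ge6$. Then $V_t(\bar h)=\bar V_t$ for $t\le5$, and $\Vert\bar h-h\Vert\le4\delta$. We choose $\bar Y_t$ in two passes.

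\emph{Forward pass.} Start from $s_0:=S_0$. Given $s_{t-1}$, add to $Y_t$ a continuous function of $e$, bounded by $\delta$, so that the result $Y_t'$ has the following property: $Y_t'(s_{t-1},\cdot)$ is piecewise affine, with locally finitely many pieces, none of them constant. The law of $Y_t'(s_{t-1},\epsilon)$ then has no atoms. Let $r_t$ be its $\alpha$-quantile. Choose a point $e_t$ at which $Y_t'(s_{t-1},\cdot)-r_t$ changes sign, and put $s_t:=f(s_{t-1},e_t)$. After five steps, let $U_5$ and $\psi$ be given by Lemma \ref{lem:null} for $s^*=s_5$ and $\vartheta=(1-\gamma)^5/2$.

\emph{Backward pass.} Given a neighbourhood $U_t$ of $s_t$, choose a small closed neighbourhood $U_{t-1}$ of $s_{t-1}$ and a small closed interval $I_t$ centred at $e_t$. We require that $f(U_{t-1}\times I_t)\subset U_t$ and that $|Y_t'-r_t|<\delta$ on $U_{t-1}\times I_t$. Take a continuous $\chi_t$ with values in $[0,1]$ that vanishes exactly on $U_{t-1}\times I_t$ and equals $1$ where $|Y_t'-r_t|\ge\delta$. Set
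\begin{align*}
\bar Y_t:=r_t+\chi_t\,(Y_t'-r_t).
\end{align*}
At $s=s_{t-1}$, the sign of $\bar Y_t-r_t$ agrees with that of $Y_t'-r_t$ outside $I_t$, while $Y_t'-r_t$ takes both signs inside $I_t$. So for some $c_t>0$,
\begin{align*}
\P(\epsilon\notin I_t,\,\bar Y_t(s,\epsilon)\le r_t+c_t)<\alpha<\P(\epsilon\in I_t)+\P(\epsilon\notin I_t,\,\bar Y_t(s,\epsilon)<r_t).
\end{align*}
By Fatou's lemma, both inequalities persist for $s$ near $s_{t-1}$. Keeping $\bar Y_t$ fixed, shrink $U_{t-1}$ so that they hold on it.

For $s\in U_{t-1}$ and $0<a\le c_t$, these inequalities give
\begin{align*}
Q_\alpha(\bar Y_t(s,\epsilon))\le r_t,\qquad Q_\alpha\big(\bar Y_t(s,\epsilon)+a1_{I_t}(\epsilon)\big)\ge r_t+a.
\end{align*}
Both terms in the last expression of \eqref{eq:phi} are monotone. Therefore an increase of $\bar V_t$ by at least $a1_{U_t}$ increases $\bar V_{t-1}$ by at least $(1-\gamma)a1_{U_{t-1}}$.

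Now obtain $h'$ from $\bar h$ by adding $a\psi(s)$ to $\bar h_6(s,e)$, where $0<a\le\min_tc_t$ and $a\sup|\psi|\le\delta$. This adds $a\psi\ge a1_{U_5}-a\vartheta$ to the true value at date $5$. Hence
\begin{align*}
V_0(h')\ge V_0(\bar h)+a\big((1-\gamma)^5-\vartheta\big)>V_0(\bar h).
\end{align*}
In the LSM recursion, it adds $aP_{\infty,5}\psi=0$ at date $5$. So $\Vh_{\infty,0}(h')=\Vh_{\infty,0}(\bar h)$. At least one of $h'$ and $\bar h$ thus belongs to the set, and both are within distance $5\delta$ of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
We first show by backward induction that $V_t$ is Lipschitz on $\calS$. Suppose that $V_{t+1}$ is, and put $Y(s,e):=x'+V_{t+1}(f(s,e))$. Then $Y$ is $Cy$-Lipschitz in $e$, and $\E|Y(s,\epsilon)-Y(\bar s,\epsilon)|\le C|s-\bar s|$. Moreover, $Y=W(x',y)$ for a Lipschitz function $W$.

Move $s$ by a small distance $\delta$. Then $W(\cdot,y)$ changes uniformly by at most $C\delta$, and the normal law of $x'$ changes by at most $C\delta/y$ in total variation. By Lemma \ref{lem:phi}(b), the quantile function of $Y(s,\epsilon)$ is $Cy$-Lipschitz near $\alpha$, so $Q_\alpha$ changes by at most $C\delta$. Lemma \ref{lem:phi}(a) and the convexity of $\calS$ complete the induction.

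We now prove the error bound, again by backward induction. All estimates involving the data hold with probability tending to one. Suppose that $\Vert\Vt_{t+1}-V_{t+1}\Vert_2\le M^{-a}$ for some $a>0$, and let $X:=\phi_t(L_{t+1}+\Vt_{t+1})$. Lemma \ref{lem:phi}(a),(b) with $\delta=M^{-a/2}$ gives $\Vert X-V_t\Vert_2\le CM^{-a/2}$. The design at date $t$ is independent of $X$, so $\Vert X-V_t\Vert_M\le M^{-a/3}$ by Markov's inequality.

By \eqref{eq:tail}, the design lies in the ball of radius $r:=(\log M)^T$. On this ball $|V_t|\le\beta$ for large $M$, and by Jackson's theorem $V_t$ is uniformly within $Cr/n$ of an element of $\calP_n$. Since $P^{(M)}_{n,t}$ is an orthogonal projection for $\Vert\cdot\Vert_M$,
\begin{align*}
\Vert\Vt_t-\calT V_t\Vert_M\le\Vert P^{(M)}_{n,t}X-V_t\Vert_M\le M^{-a/3}+Cr/n.
\end{align*}

The functions $(\calT q-\calT V_t)^2$, $q\in\calP_n$, take values in $[0,4\beta^2]$. Their empirical $L^1$ covering numbers at scale $\delta<1$ are at most $(C\beta^2/\delta)^{CN(n)}$ by \cite[Theorems 9.4 and 9.5]{GKKW}. The uniform deviation inequality \cite[Theorem 9.1]{GKKW} then gives
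\begin{multline*}
\P\Big(\sup_{q\in\calP_n}\big|\Vert\calT q-\calT V_t\Vert_2^2-\Vert\calT q-\calT V_t\Vert_M^2\big|>\delta\Big)\\
\le8(C\beta^2/\delta)^{CN(n)}\exp(-cM\delta^2/\beta^4).
\end{multline*}
For $\delta=M^{-1/5}$ this tends to $0$, because $N(n)\le C\sqrt M$. Finally, $\Vert V_t-\calT V_t\Vert_2\le1/M$ for large $M$, by \eqref{eq:tail}. Altogether,
\begin{align*}
\Vert\Vt_t-V_t\Vert_2\le M^{-a/3}+Cr/n+M^{-1/10}+M^{-1},
\end{align*}
which is at most $M^{-a'}$ for some $a'>0$ and all large $M$.
\end{proof}

\end{document}
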